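# A Quadratic Memory Lower Bound for Robust Hypothesis Testing with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector that may abstain on contaminated samples can keep the optimal error exponents of ordinary binary hypothesis testing and still have positive exponents against an adversary. We ask how much memory this takes in one pass over $n$ samples, for full-support distributions on a finite alphabet. Suppose that the two non-adversarial exponents lie on the optimal curve, the two adversarial exponents are as large as this allows, and all four are positive. In each of three contamination models, if these exponents cannot be attained without abstaining, then even a randomized, time-varying detector needs $\Omega(n^2)$ states to come close to them. Any number of states growing faster than $n^2$ suffices. In the two models with random corruption locations, the quadratic bound applies exactly when the likelihood ratio takes at least three values.

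Proofs omitted from the main text appear in the Appendices.

## I. Introduction

Consider a monitor that reads a long stream of measurements, keeps a short summary, and finally reports whether the stream came from $P_0$ or $P_1$. If the stream has been tampered with, it may refer the case to an operator instead. Managoli, Sahasranand and Prabhakaran [1] found the optimal error exponents for this problem when memory is unlimited. In their solution, robustness costs nothing in the non-adversarial exponents, and the two adversarial exponents do not compete with each other. Their detector uses the type of the samples, which takes $\Theta(n^{|\mathcal X|-1})$ states to store on an alphabet $\mathcal X$. We ask how far this can be reduced.

Abstention goes back to Chow [2] and robust testing to Huber [3]. Testing with finite memory began with Cover [4] and with Hellman and Cover [5], who analysed a machine through the likelihood ratios of its states; see [6] for a survey. With a fixed number of states, the error decays subexponentially in $n$ even under time-varying rules [7]. Managoli and Prabhakaran [8] recently found the optimal error, to within one state, of time-invariant machines facing an adversary over an infinite horizon. Their machines do not abstain.

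Closest to our lower bound is Wang's theorem [9] that approximating the frequencies of $k$ symbols, deterministically and on every input, takes $\Omega(n/k)^{k-1}$ states. We share with it the plan of labelling states by points and showing that a potential grows where the labels are sparse. That theorem does not apply here, since a detector may randomize, may err, and need not estimate any frequency. Indeed, for $|\mathcal X|\ge4$ our detector has fewer states than approximate counting requires.

We study the points of the regions of [1] at which all four exponents are positive, the non-adversarial pair is optimal, and the adversarial pair is then as large as possible. Two counters attain every such point. Wherever abstention is needed, a detector with too small a multiple of $n^2$ states loses a constant in some exponent (Theorem 1). One counter attains either adversarial exponent alone, so a shortage of memory creates a trade-off that is absent in [1]. For both ingress models we determine exactly when the quadratic bound applies (Theorem 2). For strong contamination we give an explicit family where it does (Theorem 3).

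*Notation.* Logarithms are natural and $[n]=\{1,\dots,n\}$. The set of distributions on $\mathcal X$ is $\Delta$, and the type of $y^n$ is $P_{y^n}$. We write $D_i(p)=D(p\|P_i)$ and $\ell=P_1/P_0$. Inequalities between vectors are coordinatewise. We use the standard fact [10, Ch. 11] that $b$ samples drawn i.i.d. from $Q$ have a given type $p$ with probability between $(b+1)^{-|\mathcal X|}e^{-bD(p\|Q)}$ and $e^{-bD(p\|Q)}$.

## II. Problem Statement

Fix distinct full-support distributions $P_0,P_1$ on a finite set $\mathcal X$, and $\varepsilon\in(0,1)$. Under $\mathcal H_i$, the samples $X^n$ are i.i.d. $P_i$. An adversary, if present, sees $X^n$ and overwrites a set of *open* locations, possibly at random, to produce $Y^n$. The three models of [1] differ in which locations are open.

- *Memoryless ingress:* each location is open independently with probability $\varepsilon$.
- *Fixed weight uniform ingress:* a uniformly random set of $\lceil n\varepsilon\rceil$ locations is open.
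- *Strong contamination:* the adversary chooses at most $n\varepsilon$ locations.

In the ingress models the open set is independent of $X^n$ and known to the adversary.

The detector outputs $0$, $1$ or $\perp$. Without an adversary, $E_{1\perp|0}$ and $E_{0\perp|1}$ are the probabilities of not declaring the true hypothesis. With one, $E^{\sf adv}_{1|0}$ and $E^{\sf adv}_{0|1}$ are the worst-case probabilities of declaring the wrong hypothesis. A sequence of detectors *attains* $(\lambda_0,\lambda_1,\mu_0,\mu_1)$ if these four errors, in this order, decay with at least these exponents.

In the three models respectively, define

$$
I_i(p)=\begin{cases}
\min_{u\in\Delta} D(p\|(1-\varepsilon)P_i+\varepsilon u),\\
\min\{(1-\varepsilon)D_i(q): q\in\Delta,\ (1-\varepsilon)q\le p\},\\
\min\{D_i(q): q\in\Delta,\ d_{\rm TV}(p,q)\le\varepsilon\}.
\end{cases}\tag{1}
$$

Each $I_i$ is convex and vanishes at $P_i$. By [1, Theorems 1–3], the attainable positive quadruples form the closure of those for which the balls $\{D_0\le\lambda_0\}$ and $\{D_1\le\lambda_1\}$ are disjoint and $\mu_i\le\min_{D_{1-i}\le\lambda_{1-i}}I_i$ for $i=0,1$. The achievability proofs there show that, uniformly over adversaries,

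$$
\mathbb P_{\mathcal H_i}\big[D_{1-i}(P_{Y^n})\le\lambda_{1-i}\big]\le\exp\Big(-n\min_{D_{1-i}\le\lambda_{1-i}}I_i+o(n)\Big).\tag{2}
$$

We call a positive quadruple a *corner* if

$$
\lambda_0=\min_{D_1\le\lambda_1}D_0,\qquad \mu_0=\min_{D_1\le\lambda_1}I_0,\qquad \mu_1=\min_{D_0\le\lambda_0}I_1.\tag{3}
$$

The first equation puts $(\lambda_0,\lambda_1)$ on Hoeffding's optimal curve [11]. We denote its unique minimizer by $p^*$. Every $\lambda_1\in(0,D_1(P_0))$ gives a corner for all small enough $\varepsilon$.

A detector *with $S$ states* starts in a fixed state $s_0\in[S]$. It draws $s_t\in[S]$ from a distribution determined by $(t,s_{t-1},Y_t)$, and draws its output from a distribution determined by $s_n$. All rules may depend on $n$. Equivalently, $n$ sensors in tandem pass on messages of $\log_2S$ bits.

## III. A Quadratic Bound for All Three Models

We call a corner *overlapping* if

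$$
I_0(p)<\mu_0\quad\text{and}\quad I_1(p)<\mu_1\qquad\text{for some }p\in\Delta.\tag{4}
$$

This covers every corner at which the option to abstain is needed:

**Claim 1.** *A corner that is not overlapping is attained, with unrestricted memory, by detectors that never abstain.*

Our main result is the following.

**Theorem 1.** *Fix one of the three models and a corner $(\lambda_0,\lambda_1,\mu_0,\mu_1)$.*

*(a) If $S_n/n^2\to\infty$, the corner is attained by deterministic detectors with $S_n$ states. Given $(\lambda_0,\lambda_1)$, these detectors depend neither on $\varepsilon$ nor on the model.*

*(b) If the corner is overlapping, there are $c,\delta>0$ such that, for all large $n$, every detector with at most $cn^2$ states satisfies*

$$
e^{n\lambda_0}E_{1\perp|0}+e^{n\lambda_1}E_{0\perp|1}+e^{n\mu_0}E^{\sf adv}_{1|0}+e^{n\mu_1}E^{\sf adv}_{0|1}\ \ge\ e^{\delta n}.\tag{5}
$$

The constants depend on the distributions, the model, $\varepsilon$ and the corner. By (5), no quadruple within $\delta/2$ of the corner in every coordinate is attained with $cn^2$ states.

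*Achievability.* Cut $y^n$ into blocks $B$ of length $b$, the last possibly shorter. Keep the two counters

$$
U_i=\sum_B\big\lceil |B|\,D_i(P_B)\big\rceil,\qquad i=0,1.
$$

Declare $i$ if $U_i<n\lambda_i$, and abstain if this holds for neither $i$.

By convexity, $U_i\ge nD_i(P_{y^n})$. So the two conditions cannot both hold, and (2) gives the adversarial exponents. Under $P_0$ we have $\mathbb E\,e^{|B|D_0(P_B)}\le(b+1)^{|\mathcal X|}$. Markov's inequality then gives

$$
E_{1\perp|0}\le e^{-n\lambda_0}\big(e(b+1)^{|\mathcal X|}\big)^{\lceil n/b\rceil},
$$

and likewise for $E_{0\perp|1}$. Capping the counters at their thresholds and storing the symbol counts of the current block takes at most $(n\lambda_0+2)(n\lambda_1+2)(b+1)^{|\mathcal X|}$ states. Letting $b\to\infty$ slowly proves (a).

**Remark 1.** Keep only $U_0$, and declare $1$ whenever $U_0\ge n\lambda_0$. This attains $\lambda_0,\lambda_1$ and $\mu_1$ as soon as $S_n/n\to\infty$. Keeping only $U_1$ attains $\lambda_0,\lambda_1$ and $\mu_0$. The quadratic cost thus comes from asking for both adversarial exponents together.

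*Converse.* Number the four situations as follows.

| $j$ | Situation | Rate $J_j$ | Target $\tau_j$ | Error event |
|---|---|---|---|---|
| 1 | $\mathcal H_0$, no adversary | $D_0$ | $\lambda_0$ | output $\ne0$ |
| 2 | $\mathcal H_1$, adversary | $I_1$ | $\mu_1$ | output $=0$ |
| 3 | $\mathcal H_1$, no adversary | $D_1$ | $\lambda_1$ | output $\ne1$ |
| 4 | $\mathcal H_0$, adversary | $I_0$ | $\mu_0$ | output $=1$ |

Write $E_j$ for the corresponding error and put $G_j=\tau_j-J_j$. The detector runs two tests at once, 1 against 2 and 3 against 4. We call $\{1,2\}$ and $\{3,4\}$ the *opposed* pairs.

The heart of the proof is a bound on any machine that runs two tests at once. It is proved in Appendix A.

**Claim 2.** *Let $\mathcal K$ be a finite alphabet, $12\le\eta\le M$, and $g:\mathcal K\to[-M,M]^4$. Suppose that each pair $\{i,j\}\subset[4]$ has a letter at which $\min(g_i,g_j)$ is at least $0$ if the pair is opposed, and at least $\eta$ otherwise. For a randomized, time-varying machine with $S$ states reading letters of $\mathcal K$, put*

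$$
w_{t,j}(s)=\sum_{k^t\in\mathcal K^t}e^{g_j(k_1)+\dots+g_j(k_t)}\,\mathbb P[s_t=s\mid k^t].
$$

*If $S\le10^{-9}M^{-8}m^2$, then for one of the opposed pairs $\{i,j\}$,*

$$
\sum_s\min\big(w_{m,i}(s),w_{m,j}(s)\big)\ge e^{(\eta-12)m/2}.
$$

Our letters will be blocks of samples with prescribed types. The next two claims, proved in Appendix B, supply them.

**Claim 3.** *At a corner, there are $v\in\mathbb R^4$ with $v_1=v_3=1$, and $C>0$, with the following property. For each opposed pair and every real $\theta$ close enough to $0$, some $p\in\Delta$ has $G_j(p)\ge\theta v_j-C\theta^2$ for both $j$ in the pair.*

**Claim 4.** *Let $p_1,\dots,p_K\in\Delta$ and $\xi>0$. For every large $b$ there are laws $W_1,\dots,W_K$ on $\mathcal X^b$ such that the following holds for all large $n$, with $m=\lfloor n/(2b)\rfloor$. In each situation $j$, with a suitable adversary if $j$ is even, the law of the observed sequence is pointwise at least*

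$$
e^{-\xi n}\sum_{k^{2m}\in[K]^{2m}}e^{-b\sum_iJ_j(p_{k_i})}\;W_{k_1}\times\dots\times W_{k_{2m}}\times W_{\rm end}.
$$

*Here $W_{\rm end}$ is the point mass on a fixed string of length $n-2mb$.*

Take a small $\theta>0$ with $C\theta\le1/16$, and assign a distribution to each of the six pairs:

- to each opposed pair, the one given by Claim 3 for $-\theta$;
- to $\{1,3\}$, the point $p^*$, where $G_1,G_3\ge0$;
- to $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$, respectively $P_0$, $P_1$ and the point in (4). In these three cases both relevant $G_j$ are positive and independent of $\theta$.

Call these $p_1,\dots,p_6$. Let $p_7,p_8$ be given by Claim 3 for $+\theta$ and the pairs $\{1,2\},\{3,4\}$. Apply Claim 4 with $\xi=\theta/24$ and a fixed large $b\ge48/\theta$. For $k\in[6]$ set

$$
g_j(k)=b\big(G_j(p_k)+\theta v_j+C\theta^2\big).
$$

If $\theta$ was chosen small enough, $g$ satisfies the hypothesis of Claim 2 with $\eta=b\theta$ and a constant $M$.

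Feeding the detector a block of law $W_k$ for each letter $k$ makes it a machine over $[6]$. For large $n$ we have $bm\ge n/3$, so Claim 2 applies when $S\le cn^2$ with $c=10^{-9}M^{-8}/(9b^2)$. Suppose it gives the pair $\{1,2\}$. The other case is the same with $p_8$ in place of $p_7$.

Let $\pi(s)$ be the probability that the detector, in state $s$ after $m$ blocks, declares $0$ after reading $m$ blocks of law $W_7$ and the final string. Keep only the terms of Claim 4 with $k_1,\dots,k_m\in[6]$ and $k_{m+1}=\dots=k_{2m}=7$. For these terms and $j=1,2$, the contributions $\theta v_j$ of the two halves cancel:

$$
b\sum_{i=1}^{2m}G_j(p_{k_i})\ge\sum_{i=1}^mg_j(k_i)-2C\theta^2bm.
$$

Since $n\tau_j\ge2mb\tau_j$, we obtain

$$
\begin{aligned}
e^{n\tau_1}E_1+e^{n\tau_2}E_2
&\ge e^{-\xi n-2C\theta^2bm}\sum_s\big[w_{m,1}(s)(1-\pi(s))+w_{m,2}(s)\pi(s)\big]\\
&\ge\exp\Big(-\xi n+bm\big(\tfrac\theta2-\tfrac6b-2C\theta^2\big)\Big)\\
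&\ge\exp\big(-\xi n+bm\theta/4\big)\ \ge\ e^{\theta n/24}.
\end{aligned}
$$

This proves (b). ∎

**Remark 2.** The two adversaries used here do not depend on the detector. By averaging, (5) also holds if the detector has an unlimited random seed, hidden from the adversary and not counted as memory.

## IV. Ingress Contamination

Condition (4) involves the solutions of several optimization problems. In the ingress models, the order of the memory turns out to depend only on the number of values of the likelihood ratio.

**Theorem 2.** *Consider memoryless ingress or fixed weight uniform ingress, any $\varepsilon\in(0,1)$, and any corner.*

*(a) If $\ell$ takes two values, then $n+1$ states suffice to attain the corner, and $\Omega(n)$ states are necessary.*

*(b) If $\ell$ takes at least three values, the corner is overlapping. Hence $\Omega(n^2)$ states are necessary, and any $S_n$ with $S_n/n^2\to\infty$ suffices.*

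*Achievability.* Part (b) is covered by Theorem 1. For (a), merge symbols with equal $\ell$ to get a binary problem. On each merged class, $P_0$ and $P_1$ have the same conditional distribution. Use it to lift binary distributions to $\mathcal X$. Lifting preserves $D_i$. It does not increase $I_i$, since the minimizer in (1) lifts as well.

So the balls $\{D_i<\lambda_i\}$ of the binary problem are disjoint, and its adversarial exponents in (3) are at least $\mu_0,\mu_1$. Count the samples in one class and declare $i$ when the binary type has $D_i<\lambda_i$. Every adversary induces a randomized binary adversary, so (2) applies. The type bound gives $\lambda_0$ and $\lambda_1$.

*Converse.* The linear bound in (a) is elementary. It is a likelihood-ratio version of the one-counter argument in [9], included for comparison.

**Claim 5.** *Let $\lambda>0$ and $L=\max_x|\log\ell(x)|$. If both non-adversarial errors are at most $e^{-\lambda n}$, then $4L^2S/\lambda\ge\lambda n/2-\log2$.*

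For (b), we let the two hypotheses have different contamination levels. Write $I_i^{\varepsilon_i}$ for (1) at level $\varepsilon_i$, and define

$$
V(\varepsilon_0,\varepsilon_1,a)=\min\{I_0^{\varepsilon_0}(p):I_1^{\varepsilon_1}(p)\le a\}.
$$

**Claim 6.** *Under the assumptions of Theorem 2(b), $V(\varepsilon,\varepsilon,\mu_1)<V(\varepsilon,0,\lambda_1)=\mu_0$.*

The two sides agree when their first argument is $0$. Appendix C shows that, as this argument grows, the left side falls below the right and stays below it.

Claim 6 gives a $p$ with $I_0(p)<\mu_0$ and $I_1(p)\le\mu_1$. Moving $p$ slightly towards $P_1$ gives (4), and Theorem 1 completes the proof. ∎

## V. Strong Contamination

Theorem 2(a) holds for strong contamination with the same proof. The quadratic bound already appears on three symbols.

**Theorem 3.** *Consider strong contamination with $P_0=(a_1,a_2,a_3)$ and $P_1=(a_3,a_2,a_1)$, where all $a_x>0$ and $a_1>a_3$. Every corner with $\lambda_0=\lambda_1$ is overlapping, and hence requires $\Omega(n^2)$ states.*

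By symmetry $\mu_0=\mu_1$, and $I_0=I_1$ on the line $p(1)=p(3)$. It therefore suffices to find a point of this line with $I_0<\mu_0$, which we do in Appendix D.

We do not classify all pairs $P_0,P_1$ under strong contamination. Nor do we determine the memory needed at points of the regions of [1] that are far from every corner.

## Appendix A: Proof of Claim 2

We feed the machine letters chosen adaptively, with knowledge of its state. This steering is only a device for bounding the sums in the claim. It is not an attack in any of the contamination models.

Only reachable states are considered, so all $w_{t,j}(s)$ are positive. Define the *position* of a state by

$$
z_t(s)=\Big(\log\frac{w_{t,1}(s)}{w_{t,2}(s)},\ \log\frac{w_{t,3}(s)}{w_{t,4}(s)}\Big)\in[-2Mt,2Mt]^2.
$$

*Step 1: a point near which positions are sparse at every scale.* Let $\kappa=10^{-6}M^{-7}$. Given $a\in\mathbb R^2$, call time $t$ *crowded* if, for some $r>0$, more than $\kappa r^2$ states satisfy $\|z_t(s)-a\|_\infty\le r$.

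We use the covering argument behind the Hardy–Littlewood maximal inequality. Any family of balls of bounded radii has a disjoint subfamily whose five-fold enlargements cover the whole family [12, Theorem 1.2]. For fixed $t$, apply this to the squares that witness crowding. The disjoint squares satisfy $\sum\kappa r^2\le S$. So the set of $a$ for which $t$ is crowded has area at most $\sum(10r)^2\le100S/\kappa$.

By averaging, we can fix $a\in[0,m]^2$ such that

$$
\#\{0\le t<m:\ t\text{ is crowded}\}\le\frac{100S}{\kappa m}\le\frac m{4M}.\tag{6}
$$

*Step 2: handling the machine's randomness.* Consider any steering rule, and let $\nu_t$ be the resulting law of $s_t$. Put $x_{t,j}=\log\big(w_{t,j}(s_t)/\nu_t(s_t)\big)$, so that $x_0=0$.

Let $\mathsf T_t$ be the machine's transition kernel. The probability that $(s_{t-1},k_t,s_t)=(s,k,s')$ is at most $\nu_{t-1}(s)\mathsf T_t(s'|s,k)$. Hence

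$$
\mathbb E\,e^{x_{t-1,j}+g_j(k_t)-x_{t,j}}\le\sum_{s'}\frac{\nu_t(s')}{w_{t,j}(s')}\sum_{s,k}w_{t-1,j}(s)e^{g_j(k)}\mathsf T_t(s'|s,k)=1.
$$

Let $\zeta_t$ be the largest of $0$ and the four numbers $x_{t-1,j}+g_j(k_t)-x_{t,j}$. Then $\mathbb Ee^{\zeta_t}\le5$, so $\mathbb E\zeta_t\le2$. Define

$$
y_t=x_t+(\zeta_1+\dots+\zeta_t)(1,1,1,1)+(0,a_1,0,a_2).
$$

On every sample path,

$$
y_t\ge y_{t-1}+g(k_t).\tag{7}
$$

The differences between coordinates of $y_t$ are functions of $(t,s_t)$ that do not involve $\nu_t$. Our steering rule will use only such differences, so its definition is not circular.

*Step 3: the potential.* Let $\gamma=1/(3M)$ and

$$
\begin{aligned}
\Psi(y)&=\min(y_1,y_2)+\min(y_3,y_4),\\
\rho(y)&=\max(|y_1-y_2|,|y_3-y_4|),\\
\Phi&=\Psi+\gamma\rho=(1-\gamma)\Psi+\gamma(\Psi+\rho).
\end{aligned}
$$

Note that $\rho(y_t)=\|z_t(s_t)-a\|_\infty\le3Mm$.

The function $\Psi+\rho$ is the larger of $\max(y_1,y_2)+\min(y_3,y_4)$ and $\min(y_1,y_2)+\max(y_3,y_4)$. Thus $\Psi$, $\Psi+\rho$ and $\Phi$ are nondecreasing in every coordinate. By (7), none of them falls by more than $2M$ in one step.

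*Step 4: the steering rule.* We steer in epochs. Suppose that no epoch is in progress at time $t$. If $t$ is crowded, feed any one letter. Otherwise $r:=\rho(y_t)\ge\kappa^{-1/2}$, and we put

$$
T=\Big\lfloor\frac r{12M^2}\Big\rfloor,\qquad\text{so that}\qquad\frac r{24M^2}\le T\le\frac m{4M}.
$$

If $t+T>m$, feed arbitrary letters until time $m$. Otherwise run an epoch of $T$ steps as follows.

The hypotheses and the potential are invariant under exchanging indices within an opposed pair, and under exchanging the two pairs. So we may assume $r=y_{t,4}-y_{t,3}$. Let $A=\min(y_{t,1},y_{t,2})$ and $B=y_{t,3}$. Draw a fresh $(\omega_1,\omega_2)$ uniformly from $[0,T]^2$, and put

$$
h_i=\big(y_{t+i,1}-A+\omega_1,\ \ y_{t+i,2}-A+\omega_2,\ \ y_{t+i,3}-B-\eta i\big).
$$

At time $t+i$, feed the letter of the pair of indices at which $h_i$ has its two smallest coordinates.

By (7), those two coordinates do not decrease, and the remaining one decreases by at most $M+\eta\le2M$. So $\min h_i$ can decrease only when $\max h_i-\min h_i<2M$, and then by at most $2M$. Let $N$ count the $i\in\{0,\dots,T-1\}$ for which

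$$
\max h_i-\min h_i<2M\qquad\text{and}\qquad\rho(y_{t+i})\le2r.\tag{8}
$$

*Step 5: the gain in one epoch.* We show that

$$
\Phi(y_{t+T})-\Phi(y_t)\ge(\eta-2)T-4MN.\tag{9}
$$

First suppose that $\rho(y_{t+i})>2r$ for some $i<T$. Then $\Phi(y_{t+i})\ge\Phi(y_t)+\gamma r-2Mi$. The left side of (9) is therefore at least $\gamma r-2MT\ge2MT$, which is enough.

Otherwise, since $\min h_0=0$, we have $\min h_T\ge-2MN$. At time $t+T$ this gives

$$
\min(y_1,y_2)\ge A-T-2MN,\qquad y_3\ge B+\eta T-2MN.
$$

Also $y_4\ge B+r-MT\ge B+\eta T$. So $\Psi$ gains at least $(\eta-1)T-4MN$, while $\Psi+\rho$ loses at most $2MT$. Hence $\Phi$ gains at least $(\eta-1)T-4MN-3\gamma MT$, which is (9).

To bound $N$, condition on the history up to time $t$. For a given $i$ and a given state at time $t+i$, the first inequality of (8) confines $(\omega_1,\omega_2)$ to a fixed square of side $4M$. If $t+i$ is not crowded, at most $4\kappa r^2$ states satisfy the second inequality. A union bound over all these states shows that (8) has conditional probability at most

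$$
4\kappa r^2\cdot\frac{16M^2}{T^2}\le36864\,\kappa M^6\le\frac1{4M}.
$$

The conditional expected gain of the epoch is thus at least $(\eta-3)T$, less $4M$ for each crowded time in it.

*Step 6: conclusion.* A step outside all epochs is either at a crowded time or among the last $m/(4M)$ steps. Its gain falls short of $\eta-3$ by at most $3M$. Since $\Phi(y_0)\ge0$, summing and using (6) gives

$$
\mathbb E\,\Phi(y_m)\ge(\eta-5)m.
$$

On the other hand, $a_1+a_2\le2m$ and $\gamma\rho(y_m)\le m$, so $\Phi(y_m)\le\Psi(x_m)+2\sum_t\zeta_t+3m$. Hence $\mathbb E\Psi(x_m)\ge(\eta-12)m$. By Jensen's inequality,

$$
e^{(\eta-12)m/2}\le\mathbb E\,e^{\Psi(x_m)/2}\le\sum_s\sqrt{\min(w_{m,1}(s),w_{m,2}(s))\,\min(w_{m,3}(s),w_{m,4}(s))}.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Remaining Proofs for Section III

*Proof of Claim 1.* Let $O_i=\{D_i<\lambda_i\}\cup\{I_i<\mu_i\}$. By (3) and the failure of (4), the sets $O_0$ and $O_1$ are disjoint. Declare $0$ if the observed type lies in $O_0$, and $1$ otherwise. An error under $\mathcal H_i$ requires a type outside $O_i$. The type bound gives the exponents $\lambda_i$.

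With an adversary, let $\beta n$ be the number of open locations and $q$ the type of the other samples. Then $I_i(P_{Y^n})$ is at most:

- $D({\rm Ber}(\beta)\|{\rm Ber}(\varepsilon))+(1-\beta)D_i(q)$ under memoryless ingress, by data processing as in [1, Claim 2];
- $(1-\varepsilon)D_i(q)+o(1)$ under fixed weight ingress, where the $o(1)$ accounts for rounding $n\varepsilon$;
- $D_i(P_{X^n})$ under strong contamination.

These bounds do not depend on the adversary's action. By the type bound, each reaches $\mu_i$ with probability at most $e^{-n\mu_i+o(n)}$. ∎

*Proof of Claim 3.* We treat $\{3,4\}$; the other pair is symmetric. By (1) and (3), $\mu_0$ is the value of a convex program in $(p,u)$ or $(p,q)$. Mark a minimizer by $^\circ$.

The constraint $D_1\le\lambda_1$ holds strictly at $P_1$, so it has a Lagrange multiplier $\sigma\ge0$. Since $\mu_0>0=\min I_0$, we have $\sigma>0$, and so $D_1(p^\circ)=\lambda_1$. The distribution $p^\circ$ has full support, and so does $q^\circ$ when present. Otherwise moving them towards $P_0$ would decrease the Lagrangian with infinite slope.

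Near $p^\circ$, the function $I_0(p)$ is bounded above in the respective models by

$$
D(p\|(1-\varepsilon)P_0+\varepsilon u^\circ),\qquad(1-\varepsilon)D_0\Big(q^\circ+\frac{p-p^\circ}{1-\varepsilon}\Big),\qquad D_0(q^\circ+p-p^\circ).
$$

Each bound is smooth and equals $\mu_0$ at $p^\circ$.

By convexity, $D_1$ has a negative derivative at $p^\circ$ along $P_1-p^\circ$. Rescale this direction to a vector $d$ along which the derivative is $-1$. Let $-v_4$ be the derivative of the smooth bound along $d$. Taylor's theorem at $p=p^\circ+\theta d$ gives the claim. ∎

*Proof of Claim 4.* Let $\hat p_k$ be a type of length $b$ within $1/b$ of $p_k$ in each coordinate, and let $W_k$ be uniform on its type class. Below, $o(1)$ refers to $b\to\infty$.

We first show that, for each $j$ and $k$, a single block can be given a law that is at least $e^{-b(J_j(p_k)+o(1))}W_k$. Each construction is invariant under permutations of the block, so it suffices to bound the probability of type $\hat p_k$. Without an adversary this is the type bound. With one, let $u$ or $q$ attain the minimum in (1) for $p_k$.

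- *Memoryless ingress.* Fill the open locations i.i.d. from $u$.
- *Fixed weight ingress.* Suppose the block has $d$ uniformly placed open locations, where $|d-b\varepsilon|<1$. Adjusting $b(1-\varepsilon)q$ by $O(1)$ gives a type $\hat q$ of length $b-d$ with $(b-d)\hat q\le b\hat p_k$. Fill the open locations with a random arrangement of the counts $b\hat p_k-(b-d)\hat q$. This succeeds whenever the other samples have type $\hat q$.
- *Strong contamination.* Adjusting $bq$ by $O(1)$ gives a type $\hat q$ with $b\,d_{\rm TV}(\hat q,\hat p_k)\le\lfloor b\varepsilon\rfloor$. If the block has type $\hat q$, replace it by a uniformly chosen nearest string of type $\hat p_k$. Otherwise leave it alone.

The type bound gives the required probability in each case.

The adversary draws $k$ uniformly from $[K]$, independently for each block. Each block then has a law that is at least

$$
K^{-1}\sum_ke^{-b(J_j(p_k)+o(1))}W_k.
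$$

Without an adversary, the same bound follows by averaging the $K$ single-block bounds. We multiply these bounds over the blocks.

Under fixed weight ingress we first condition on block $i$ having $d_i=\lceil ib\varepsilon\rceil-\lceil(i-1)b\varepsilon\rceil$ open locations, for every $i\le2m$. The remaining open locations fit in the last $n-2mb$ places. Given this event, the blocks are independent. Its probability is at least $\prod_i\binom b{d_i}\big/\binom n{\lceil n\varepsilon\rceil}$, which by Stirling's formula exceeds $e^{-\xi n/2}$ for large $b$ and then large $n$.

Finally, the last $n-2mb$ symbols can be made to equal the fixed string with probability at least $(\min_{i,x}P_i(x))^{2b}$. An ingress adversary writes that string's symbols in its open locations there, and a strong adversary does nothing. For large $b$ and then large $n$, the product of all the extra factors is at least $e^{-\xi n}$. ∎

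## Appendix C: Proofs for Ingress Contamination

*Proof of Claim 5.* Let $\pi_{t,i}$ be the law of $s_t$ under $P_i$, and put $F_t(a)=\sum_s\min(\pi_{t,0}(s),e^a\pi_{t,1}(s))$ for $a\ge0$. Then $F_0(a)=1$ and

$$
F_{t+1}(a)\ge\sum_{s,x}\min\big(\pi_{t,0}(s)P_0(x),\,e^a\pi_{t,1}(s)P_1(x)\big).
$$

The right side is always at least $e^{-L}F_t(a)$. It equals $F_t(a)$ unless some state has $\log(\pi_{t,0}(s)/\pi_{t,1}(s))$ within $L$ of $a$. By averaging, some $a\in[0,\lambda n/2]$ has at most $4LS/\lambda$ such exceptional times. For this $a$,

$$
e^{-4L^2S/\lambda}\le F_n(a)\le E_{1\perp|0}+e^aE_{0\perp|1}\le2e^{-\lambda n/2}.\qquad∎
$$

*Proof of Claim 6.* The optimizers below have the clipped form found by Huber [3]. We derive it for both models together.

*Step 1: the form of an optimizer.* Suppose $a>0$ and $V(\varepsilon_0,\varepsilon_1,a)>0$. Take optimal $p$ and replacement distributions $u_0,u_1$. Define

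$$
r_i=\frac p{(1-\varepsilon_i)P_i+\varepsilon_iu_i}\quad\text{(memoryless)},\qquad r_i=\frac{p-\varepsilon_iu_i}{(1-\varepsilon_i)P_i}\quad\text{(fixed weight)}.
$$

As in the proof of Claim 3, the constraint has a multiplier $\sigma>0$, and $r_0,r_1$ are positive.

Stationarity in $p$ says that $\log r_0+\sigma\log r_1$ is constant. Optimality of $u_i$ says that it is supported where $r_i$ is largest. If $\varepsilon_i=0$, we choose $u_i$ in this way. The function $r:=r_0$ is not constant, since $V>0$. So $u_0$ lives where $r$ is largest, and $u_1$ lives on the disjoint set where $r$ is smallest.

Now consider $\dfrac{(1-\varepsilon_0)r_0}{(1-\varepsilon_1)r_1}$, which is proportional to $r^{1+1/\sigma}$. It is at most $\ell$ where $r$ is largest, at least $\ell$ where $r$ is smallest, and equal to $\ell$ elsewhere. It is therefore $\ell$ clipped to the interval $[c',c]$ between its own minimum and maximum. With $R=\max r$ and $\alpha=\sigma/(1+\sigma)\in(0,1)$,

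$$
r=R\Big(\frac{\min(\max(\ell,c'),c)}c\Big)^{\alpha}.\tag{10}
$$

If $\varepsilon_1=0$ there is no clipping from below, and if $\varepsilon_1>0$ then $c'>\min\ell$. If $\varepsilon_0=0$ then $c=\max\ell$. Solving for $\varepsilon_0u_0$ on the set where $r=R$ and summing gives

$$
R^{\iota}\sum_xP_0(x)\Big(\frac{\ell(x)}c-1\Big)_+=\frac{\varepsilon_0}{1-\varepsilon_0},\tag{11}
$$

where $\iota=0$ for memoryless ingress and $\iota=1$ for fixed weight ingress.

Finally, $V=\sum_xQ(x)r(x)\log r(x)$, where:

- for memoryless ingress, $Q=(1-\varepsilon_0)\max(P_0,P_1/c)$ and $\sum Qr=1$;
- for fixed weight ingress, $Q=(1-\varepsilon_0)P_0$ and $\sum Qr=1-\varepsilon_0$.

*Step 2: the derivative in $\varepsilon_0$.* The function $V$ is convex in $\varepsilon_0$. Indeed, take as a variable the mixture $(1-\varepsilon_0)P_0+\varepsilon_0u_0$ in the memoryless model, or the measure $p-\varepsilon_0u_0$ in the fixed weight model. The program is then jointly convex in its variables and $\varepsilon_0$.

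Freezing $p,u_0,u_1$ and varying $\varepsilon_0$ gives a smooth local upper bound that touches $V$. Its slope is $-\varphi(R)$, where $\varphi(R)=(R-1)/(1-\varepsilon_0)$ or $\varphi(R)=\log R$, respectively. A convex function touched from above by a smooth one is differentiable at that point. Hence

$$
\frac{\partial V}{\partial\varepsilon_0}=-\varphi(R)\qquad(\varepsilon_0>0).\tag{12}
$$

Formula (12) also gives the right derivative at $0$. To see this, let $\varepsilon_0\to0$. By compactness the optimal $p$ tends to the unique optimizer at $0$, so $V$ and $R$ tend to their values there.

*Step 3: a comparison.* Put

$$
f(\varepsilon_0)=V(\varepsilon_0,\varepsilon,\mu_1),\qquad\bar f_a(\varepsilon_0)=V(\varepsilon_0,0,a).
$$

Take a level $\varepsilon_0$ where both are positive, and mark the quantities of the second problem with bars. We show that

$$
R\le\bar R\ \text{ and }\ r\ne\bar r\quad\Longrightarrow\quad f<\bar f_a.\tag{13}
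$$

In the memoryless model, and whenever $\varepsilon_0=0$, Step 1 gives $c=\bar c$. In the remaining case, (11) and $R\le\bar R$ give $c\le\bar c$. Writing the left side of (11) as $(R/c)\sum P_0(\ell-c)_+$ then gives $R/c\le\bar R/\bar c$. So in every case $c\le\bar c$ and $R\le\bar Rc/\bar c$, and the two problems have the same $Q$.

View $r$ and $\bar r$ as functions of $\ell$ through (10). For $\ell\ge c$,

$$
r=R\le\bar R\,(c/\bar c)^{\bar\alpha}\le\bar r.
$$

For $\ell\le c$, the difference $\log r-\log\bar r$ is convex in $\log\ell$, and it is nonpositive at $c$. Thus $\bar r\ge r$ above some threshold and $\bar r<r$ below it. Since $r$ is nondecreasing in $\ell$ and $\sum Q(\bar r-r)=0$, it follows that $\sum Q(\bar r-r)\log r\ge0$. Therefore

$$
\bar f_a-f=\sum Q\,\bar r\log\frac{\bar r}r+\sum Q(\bar r-r)\log r>0,
$$

because the first sum is a divergence between distinct measures of equal mass. This proves (13).

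*Step 4: conclusion.* If $f(\varepsilon)=0$ we are done, so assume that $f>0$ on $[0,\varepsilon]$.

We have $\bar f_{\lambda_1}(0)=\lambda_0$ by (3). Also $f(0)=\lambda_0$. Indeed, the minimizer defining $\mu_1$ shows that $f(0)\le\lambda_0$. A point with $D_0<\lambda_0$ and $I_1\le\mu_1$, moved slightly towards $P_1$, would contradict the definition of $\mu_1$.

At $\varepsilon_0=0$, the function $\log\bar r$ is affine in $\log\ell$. The function $\log r$ is convex in $\log\ell$, with a kink strictly between the smallest and largest values. As $\ell$ takes a third value, $r\ne\bar r$. So $R>\bar R$ by (13). By (12), $f(\varepsilon')<\bar f_{\lambda_1}(\varepsilon')$ for some $\varepsilon'\in(0,\varepsilon)$.

As a function of $a>0$, $\bar f_a$ is convex and eventually zero. It is thus continuous, and strictly decreasing while positive. Choose $a>\lambda_1$ so close to $\lambda_1$ that $f(\varepsilon')<\bar f_a(\varepsilon')$ and $\bar f_a(\varepsilon)>0$.

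Wherever $f\ge\bar f_a$ on $[\varepsilon',\varepsilon]$, (13) gives $R\ge\bar R$, and (12) gives $(f-\bar f_a)'\le0$. So $f-\bar f_a$ cannot become positive, and

$$
f(\varepsilon)\le\bar f_a(\varepsilon)<\bar f_{\lambda_1}(\varepsilon)=\mu_0.\qquad∎
$$

## Appendix D: Proof for Strong Contamination

*Proof of Theorem 3.* The point $p^*$ is the only one with $D_0\le\lambda_0$ and $D_1\le\lambda_1$, so it is symmetric. By stationarity it is a normalized geometric mixture of $P_0$ and $P_1$. Hence $p^*\propto(\sqrt{a_1a_3},a_2,\sqrt{a_1a_3})$.

Let $(p^\circ,q^\circ)$ and $\sigma>0$ be as in the proof of Claim 3. We first show that $p^\circ\ne p^*$. Suppose otherwise. Translating $p^\circ$ and $q^\circ$ together preserves their total variation distance, so stationarity gives

$$
\log(q^\circ/P_0)=\text{const}-\sigma\log(p^*/P_1).
$$

Thus $q^\circ/P_0$ is a strictly increasing geometric progression. In particular,

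$$
\frac{q^\circ(1)q^\circ(3)}{q^\circ(2)^2}=\frac{a_1a_3}{a_2^2}=\frac{p^*(1)^2}{p^*(2)^2}.\tag{14}
$$

We have $d_{\rm TV}(q^\circ,p^*)=\varepsilon$, since otherwise $q^\circ$ could be moved towards $P_0$. If $q^\circ(x)<p^*(x)$ for some $x\ne3$, moving a little mass of $q^\circ$ from $3$ to $x$ would lower $D_0$ without increasing this distance. If $q^\circ(x)>p^*(x)$ for some $x\ne1$, so would moving mass from $x$ to $1$. Hence $q^\circ=p^*+\varepsilon(1,0,-1)$. The left side of (14) is then $(p^*(1)^2-\varepsilon^2)/p^*(2)^2$, a contradiction.

So $p^\circ\ne p^*$, which gives $D_0(p^\circ)>\lambda_0=D_1(p^\circ)$. Since

$$
D_0(p)-D_1(p)=(p(3)-p(1))\log(a_1/a_3),
$$

we get $p^\circ(3)>p^\circ(1)$. The segment from $P_0$ to $p^\circ$ therefore crosses the line $p(1)=p(3)$ at an interior point. As $I_0(P_0)=0$ and $I_0(p^\circ)=\mu_0>0$, convexity gives $I_1=I_0<\mu_0=\mu_1$ at that point. ∎
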